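\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[textwidth=5.5in,textheight=9in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\bL}{\boldsymbol L}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bQ}{\boldsymbol Q}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\EE}{\mathbb E}

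\title{The Sample Cost of Efficient Low-Rank Learning\\ via Planted Cliques and Sparse LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low rank is a standard way to reduce the amount of data that a model needs. A linear classifier on $d\times d$ matrices with a rank-one weight matrix can be learned from $O(d)$ examples under every input distribution. However, the known polynomial-time method for arbitrary distributions is linearization, which ignores the rank and uses order $d^2$ examples. In this work, we show that linearization has the optimal exponent. Under the hypergraphic planted clique conjecture, no polynomial-time learner, proper or improper, succeeds with $d^{2-\epsilon}$ examples. For tensors of order $t$ we rule out $d^{t-\epsilon}$ examples, where earlier lower bounds stopped at $d^{t/2}$. The bounds hold for noiseless labels, inputs with entries in $\{-1,0,1\}$, and integer weights of polynomial size. Under a sparse learning-with-errors assumption, we obtain the same tight quadratic exponent for learning a rank-two Mahalanobis metric from triplet comparisons and for quadratic networks with four hidden units. We also prove an unconditional low-degree lower bound for rank-one metrics.
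\end{abstract}

\section{Introduction}
Models with low-rank parameters are used in computer vision \citep{prf}, neuroimaging \citep{zlz}, and similarity learning \citep{jmn}, largely because they promise to generalize from little data. A $d\times d$ matrix has $d^2$ entries, while a matrix of rank $r$ is described by $2rd$ numbers. For classification, this promise can be made precise without any assumption on the inputs: the VC dimension is $O(rd)$, so any low-rank model that fits $O(rd)$ examples predicts well.

The difficulty lies in finding such a model. As a running example, take a two-layer linear convolutional network. It applies one filter $\bw^2\in\R^d$ to each of $d$ disjoint patches and combines the results with weights $\bw^1\in\R^d$. If the patches are the rows of a matrix $\bX$, the network predicts $\sign((\bw^1)^\top\bX\bw^2)$. Weight sharing has reduced the number of parameters from $d^2$ to $2d$, and the statistical cost falls accordingly \citep{du}. It has also made the training problem nonconvex. Convex relaxation handles this problem when the inputs are Gaussian \citep{pv}. For arbitrary inputs, the classical remedy is \emph{linearization} \citep{br}: treat all $d^2$ products $w^1_iw^2_j$ as free parameters and solve a linear program. This takes polynomial time and gives up the entire statistical benefit. In our example, it means training the fully connected model.

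\citet{sst} asked for natural problems in which the extra data consumed by such an enlargement of the hypothesis class is provably necessary for efficient learning. For low-rank classifiers, the available evidence pointed to a much smaller cost than that of linearization. Hardness results for rank-one tensors of order $t$ stop at $d^{t/2}$ examples, the square root of the ambient dimension. For matrices, this is no more than the statistical cost. To our knowledge, it was not known whether polynomial-time learners need $d$ examples, $d^2$ examples, or something in between.

Our work answers this question under an established average-case conjecture. The exponent is $2$ for matrices and $t$ for tensors of order $t$. In our example, an efficient distribution-free learner cannot use weight sharing to save a polynomial factor in data. This remains true if it may output any predictor and only needs a constant advantage over random guessing.

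The same question arises in metric learning. There one observes answers to queries of the form ``which of $\bz_1$ and $\bz_2$ is farther from $\bz_0$?'' and assumes that they come from a low-rank Mahalanobis metric on $\R^p$. A triplet is a more restricted input than a matrix, so our lower bound for this problem uses a different, less established assumption.

\paragraph*{Summary of Main Contributions}
We study noiseless, distribution-free learning of the classifiers
\begin{equation}\label{eqn:model}
 \bX\mapsto\sign\langle\bX,\bw^1\otimes\cdots\otimes\bw^t\rangle,\qquad \bw^1,\ldots,\bw^t\in\R^d,
\end{equation}
and of their analogues for triplets. Our contributions are as follows.
\begin{enumerate}
 \item Theorem \ref{thm:tensor} shows that, under the hypergraphic planted clique conjecture, no polynomial-time algorithm learns \eqref{eqn:model} from $O(d^{t-\epsilon})$ examples, for any fixed $t\ge2$ and $\epsilon>0$. Linearization uses $O(d^t)$ examples, and $O(d)$ suffice with unlimited time.
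 \item Theorem \ref{thm:metric} shows that, under a sparse learning-with-errors (LWE) assumption, no polynomial-time algorithm learns a rank-two metric from $O(p^{2-\epsilon})$ triplets. Corollary \ref{cor:extensions} extends this to quadratic networks and to Bradley--Terry responses. Theorem \ref{thm:lowdegree} gives the same exponent for rank-one metrics, unconditionally, against low-degree predictors.
 \item All of these results rest on Theorem \ref{thm:encoding}. It lets one linear function look up $h$ hidden symbols from an alphabet of size $q$, each at one of $q$ addresses, using $q^{h+2}$ coordinates. The direct encoding uses $q^{2h}$. This saving doubles the exponent of the lower bound.
\end{enumerate}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:setup} defines the learning problems. Section \ref{sec:reduction} describes the reduction, Section \ref{sec:results} states its guarantees, and Section \ref{sec:discussion} discusses what remains open. Complete proofs are in the appendix.

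\section{Related Work}\label{sec:related}
\paragraph*{Computational Sample Complexity}
\citet{dgr}, \citet{servedio}, and \citet{sst} use cryptography to construct classes for which efficient learners need more data than inefficient ones. Natural examples came later. \citet{berthet} base a gap for sparse principal component detection on planted clique. \citet{dls} base one for agnostic learning of halfspaces over $3$-sparse vectors in $\R^d$ on random $3$-SAT, with a lower-bound exponent of up to $3/2$. Some suspected gaps turned out not to exist: \citet{hks} learn several classes of $d\times d$ matrices efficiently from nearly linearly many entries. Our method for turning a learner into a test is due to \citet{dls}, and was developed further by \citet{vadhan} and \citet{kl}.

\paragraph*{Low-Rank Matrices and Tensors}
For Gaussian inputs, $O(rd)$ one-bit measurements suffice for efficient estimation of a rank-$r$ matrix to constant accuracy \citep{pv}. For tensors of order three, \citet{cdxy} use about $d^{3/2}$. The closest lower bounds that we know concern tensor completion and tensor regression. \citet{bm} and \citet{fr} obtain the threshold $d^{3/2}$ at order three from random $3$-XOR, the latter for improper learners. \citet{lz24} give low-degree evidence for the threshold $d^{t/2}$ under Gaussian designs. These thresholds are essentially attained in their respective models, so a larger bound requires a different input distribution. NP-hardness of fitting the model \citep{br} does not restrict improper learners.

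\paragraph*{Metric Learning and Quadratic Networks}
Learning Mahalanobis metrics from relative comparisons goes back at least to \citet{sj}. \citet{jmn} prove rank-dependent error bounds under norm constraints, and we use their formulation of a triplet as a linear measurement of the metric. \citet{lss} study networks with square activations, which can be learned by linearization or, under norm constraints, by a greedy method. Our results concern classification error under arbitrary distributions, with margins that are inverse polynomial but may be small.

\paragraph*{Average-Case Assumptions}
The hypergraphic planted clique conjecture was introduced by \citet{zx}. See \citet{lz20} for its statement and the evidence for it. Sparse LWE was introduced by \citet{jls}, who study attacks that search for small sets of equations on few variables. We need it in a regime with many equations, where we know of no reduction from standard LWE. Appendix \ref{sec:assumptions} discusses this regime.

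\paragraph*{Encodings by Threshold Functions}
The direct encoding is an instance of the correspondence between communication protocols and halfspaces \citep{ps}. Our compressed encoding borrows a device from additive combinatorics and algebraic complexity. Indices are merged by adding them, and a strictly convex quadratic separates the intended term from the others \citep{behrend,strassen}. Using the vertices of a planted subgraph as secrets of logarithmic length appears in \citet{abram}.

\section{Problem Set-Up}\label{sec:setup}
We consider two families of classifiers. A \emph{tensor classifier} of order $t$ and rank $r$ maps $\bX\in(\R^d)^{\otimes t}$ to $\sign\langle\bX,\bW\rangle$, where $\bW$ is a sum of at most $r$ rank-one tensors. A \emph{metric classifier} of rank $r$ is given by a positive semi-definite $\bK\in\R^{p\times p}$ of rank at most $r$. It maps a triplet $Z=(\bz_0,\bz_1,\bz_2)$ of points in $\R^p$ to $\sign\Delta_{\bK}(Z)$, where
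\begin{equation}\label{eqn:gap}
 \Delta_{\bK}(Z):=(\bz_0-\bz_1)^\top\bK(\bz_0-\bz_1)-(\bz_0-\bz_2)^\top\bK(\bz_0-\bz_2).
\end{equation}
We ask very little of a learner, which makes the lower bounds stronger.

\begin{definition}\label{def:learner}
An \emph{efficient learner} is a randomized algorithm that receives $m$ labeled examples and one unlabeled input, and predicts the missing label. Its running time is polynomial in the dimension and the bit length of its input. There must be a constant $\gamma>0$, its \emph{advantage}, with the following property. In every sufficiently large dimension, for every target in the class and every distribution on inputs with rational entries, the prediction is correct with probability at least $1/2+\gamma$ when the $m+1$ inputs are drawn independently and labeled by the target. The \emph{sample exponent} of the class is the infimum of those $\alpha$ for which some efficient learner has $m=O(d^\alpha)$, or $m=O(p^\alpha)$ for classes defined on $\R^p$.
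\end{definition}

Every polynomial-time PAC learner, proper or not, gives an efficient learner in this sense. Linearization shows that the sample exponent is at most $t$ for tensors and at most $2$ for metrics. With unlimited time, $O(rd)$ and $O(rp)$ examples suffice. These standard facts are recorded in Lemma \ref{lem:upper}.

We write $[q]=\{1,\ldots,q\}$, set $\sign(0)=1$, and take logarithms in base two. An \emph{assignment} of length $k$ is a tuple $\sigma=(\sigma_1,\ldots,\sigma_k)$ of maps $[q]\to[q]$. Its value at an \emph{address} $x\in[q]^k$ is
\[\sigma(x):=(\sigma_1(x_1),\ldots,\sigma_k(x_k))\in[q]^k.\]
When $k=th$, we split any $k$-tuple into $t$ consecutive groups of length $h$ and mark the groups by superscripts, as in $x=(x^1,\ldots,x^t)$. The integers $t,h,k$ are always constants.

\section{Reduction}\label{sec:reduction}
The reduction has an encoding step and a testing step. Both of our hard problems ask whether a list of $M$ constraints is random or is satisfied by a hidden assignment $\sigma$. Each constraint has an address $x\in[q]^k$ and restricts the value $\sigma(x)$. The problems are believed to remain hard when $M$ is close to $q^k$.

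We turn each constraint into one labeled example. In the planted case, a single low-rank classifier explains all the labels. In the random case, the labels are independent of the inputs. A learner that uses far fewer than $M$ examples can predict unseen labels in the first case and cannot in the second. Algorithm \ref{alg:summary} gives an overview, and Appendix \ref{sec:algs} gives the details.

\begin{algorithm}[!hbt]
\caption{Summary of the reduction}\label{alg:summary}
\begin{algorithmic}[1]
\Statex \hspace{-4mm}\textbf{Inputs:} $M$ constraints, and a learner with $m$ examples and advantage $\gamma$.
\For{each constraint, with address $x$}
 \State Draw a uniform label $y\in\{-1,1\}$.
 \State Form a table $G$ on $[q]^k$ with sign $y$ wherever the constraint holds.
 \State Encode $(x,G)$ as an input to the classifier, and label it $y$.
\EndFor
\State Repeatedly train on $m$ random examples from this list and test on another.
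\State Return ``planted'' if the test accuracy is at least $(1+\gamma)/2$.
\end{algorithmic}
\end{algorithm}

\subsection{Encoding Step}
The encoder knows the address $x$ and the table $G$, but not $\sigma$. The weights may depend on $\sigma$, but must be the same for all examples. We want the classifier to output $\sign G(\sigma(x))$. Let $k=th$ and make the $l$-th factor of the weight tensor responsible for the $l$-th group of $h$ symbols. We choose a map $\iota:[q]^h\times[q]^h\to[d]$ and define
\begin{equation}\label{eqn:encoding}
 \bX(x,G):=\sum_{s\in[q]^k}G(s)\,\boldsymbol e_{\iota(x^1,s^1)}\otimes\cdots\otimes\boldsymbol e_{\iota(x^t,s^t)},
\end{equation}
where $\boldsymbol e_1,\ldots,\boldsymbol e_d$ is the standard basis. It is then enough that, for every address, $\bw^l$ is much larger at $\iota(x^l,\sigma^l(x^l))$ than at the other coordinates $\iota(x^l,s^l)$.

The direct choice gives every pair $(x^l,s^l)$ its own coordinate. Then $d=q^{2h}$ and $M\approx d^{t/2}$, which is the familiar threshold. We instead record the first address and, for each $j$, only the \emph{sum} of codewords for the $j$-th symbol and the $(j+1)$-th address, together with one short check value. This nearly halves the length of the record.

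The weights can compensate for the missing information. Knowing $\sigma$ and the first address, one knows the correct first symbol and can subtract it to obtain the second address, and so on. At the first incorrect symbol, this decoding goes wrong. The check value imposes a penalty at exactly that position, and we make the penalty larger than anything that the later positions can contribute.

\subsection{Testing Step}
We run the learner on the uniform distribution over the $M$ encoded examples. This distribution depends on the instance, which is permitted because the learner is distribution-free. We therefore never need to describe the law of the planted examples. We only need them to be realizable.

\section{Theoretical Results}\label{sec:results}
Our main result determines the sample exponent of low-rank tensor classifiers. It uses Assumption \ref{as:hpc}, which says that a clique of size $n^{1/2-\delta}$ planted in a random $k$-uniform hypergraph on $n$ vertices cannot be detected in polynomial time.

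\begin{thm}\label{thm:tensor}
Under Assumption \ref{as:hpc}, for every $t\ge2$ and $r\ge1$, tensor classifiers of order $t$ and rank $r$ have sample exponent $t$. More precisely, for every $\epsilon\in(0,1)$ there is a constant $C$ such that no efficient learner uses $O(d^{t-\epsilon})$ examples, even if it only needs to succeed when the inputs have entries in $\{-1,0,1\}$ and the target is \eqref{eqn:model} with $\bw^1,\ldots,\bw^t\in\{1,\ldots,d^C\}^d$.
\end{thm}

For $t=2$, the tables in this reduction have almost $d^2$ independent entries, whereas a triplet has only $3p$ coordinates. To treat metrics, we need tables that have low rank themselves. Noisy linear equations modulo $q$ provide them, because the closeness of two angles is measured by an inner product in the plane. Assumption \ref{as:lwe} says that $q^{(1-\delta)k}$ such equations, each involving $k$ of $kq$ unknowns, cannot be efficiently distinguished from random ones.

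\begin{thm}\label{thm:metric}
Under Assumption \ref{as:lwe}, for every $r\ge2$, metric classifiers of rank $r$ have sample exponent $2$. More precisely, for every $\epsilon\in(0,1)$ there is a constant $C$ such that no efficient learner uses $O(p^{2-\epsilon})$ triplets, even if it only needs to succeed when all points lie in $\{-1,0,1\}^p$ and $\bK$ has rank two and integer entries bounded by $p^C$.
\end{thm}

\begin{cor}\label{cor:extensions}
Under Assumption \ref{as:lwe}, the following hold.
\begin{enumerate}[(a)]
 \item The networks $\bz\mapsto\sign\big(\sum_{j=1}^4\alpha_j\langle\bv_j,\bz\rangle^2\big)$ on $\R^p$, with $\alpha_j\in\{-1,1\}$ and $\bv_j\in\R^p$, have sample exponent $2$.
 \item The lower bound of Theorem \ref{thm:metric} also holds when the training labels follow the Bradley--Terry model $\Pr[y=1\mid Z]=1/(1+e^{-\Delta_{\bK}(Z)})$, every triplet satisfies $|\Delta_{\bK}(Z)|\ge1$, and the goal is to predict $\sign\Delta_{\bK}(Z)$.
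\end{enumerate}
\end{cor}

These results are proved in Appendices \ref{pf:tensor}--\ref{pf:extensions} from two intermediate theorems, one for each step of the reduction. The first provides the map $\iota$.

\begin{thm}\label{thm:encoding}
For every $h\ge1$ there is an integer $C$ such that the following holds for all sufficiently large $q$, with $d:=q^{h+2}$. There is a map $\iota:[q]^h\times[q]^h\to[d]$, computable in time polynomial in $q$, such that:
\begin{enumerate}[(a)]
 \item for every $x$, the map $s\mapsto\iota(x,s)$ is injective;
 \item for every assignment $\sigma$ of length $h$, there is $\bw\in\{1,\ldots,q^C\}^d$ with
 \begin{equation}\label{eqn:dominance}
  \sum_{s\ne\sigma(x)}w_{\iota(x,s)}\le\frac1q\,w_{\iota(x,\sigma(x))}\qquad\text{for all }x\in[q]^h.
 \end{equation}
\end{enumerate}
\end{thm}

There are $q^{2h}$ pairs $(x,s)$, so for large $h$ many addresses share each coordinate. The challenge is to satisfy \eqref{eqn:dominance} for all of them with a single weight vector. The proof, in Appendix \ref{pf:encoding}, chains $h$ copies of a construction for one symbol. An error-correcting code keeps the weights polynomial in size. The second intermediate theorem is the standard analysis of the testing step, which we prove in Appendix \ref{pf:testing} for completeness.

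\begin{thm}\label{thm:testing}
Run Algorithm \ref{alg:test} for $R$ rounds on a list of $M$ labeled examples.
\begin{enumerate}[(a)]
 \item If the learner is correct with probability at least $1/2+\gamma$ under the uniform distribution on the list, the output is ``planted'' with probability at least $1-e^{-\gamma^2R/2}$.
 \item If the labels in the list are independent uniform signs, independent of its inputs, the output is ``planted'' with probability at most $e^{-\gamma^2R/2}+R^2(m+1)/M$.
\end{enumerate}
\end{thm}

Finally, we give evidence for the quadratic exponent that uses no hardness assumption and covers rank one. It follows the low-degree method \citep{kwb}. We limit only the degree in the training labels, so the predictor may process the unlabeled triplets in any way.

\begin{thm}\label{thm:lowdegree}
For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all sufficiently large $p$, there are a distribution on triplets of points in $\{-1,0,1\}^p$ and a distribution on rank-one positive semi-definite matrices with the following property. Let $m\le p^{2-\epsilon}$. Draw $\bK$ and $Z_0,\ldots,Z_m$ independently, and put $y_e:=\sign\Delta_{\bK}(Z_e)$. Let $F$ be a polynomial of degree at most $p^c$ in $m$ variables, whose coefficients are arbitrary functions of $Z_0,\ldots,Z_m$. Then
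\[\big|\EE[y_0F(y_1,\ldots,y_m)]\big|\le p^{-1/2}\,\EE\big[F(y'_1,\ldots,y'_m)^2\big]^{1/2},\]
where the $y'_e$ are independent uniform signs, independent of the triplets.
\end{thm}

The proof appears in Appendix \ref{pf:lowdegree}.

\section{Discussion}\label{sec:discussion}
Low-rank models need little data, and linearized models can be trained quickly. Under our assumptions, a distribution-free learner that runs in polynomial time cannot improve on the exponent of linearization, even for rank-one tensors or rank-two metrics. Guarantees that achieve a smaller exponent in polynomial time must therefore use further information, such as a well-behaved input distribution or a large margin. This applies equally to spectral methods, convex relaxations, and gradient descent.

Some hardness assumption is unavoidable: if $\mathrm P=\mathrm{NP}$, consistent low-rank weights with bounded integer factors can be found in polynomial time. It would be valuable to base Theorem \ref{thm:tensor} on planted clique in ordinary graphs, and Theorem \ref{thm:metric} on standard LWE. For rank-one metrics we have a low-degree bound but no reduction. Our margins are inverse polynomial with an exponent that depends on $\epsilon$, and Corollary \ref{cor:extensions}(b) uses metrics for which the responses are almost noiseless. We leave open the exact tradeoff between margin, noise, and the sample exponent.

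\clearpage
\appendix
\section{Organization of the Appendices}
Appendix \ref{sec:algs} specifies the reductions. Appendix \ref{sec:proofs} states the hardness assumptions and proves the theorems. The two lemmas behind the encoding are in Appendix \ref{sec:key}. Appendix \ref{sec:technical} contains the remaining estimates and the standard upper bounds.

\section{Algorithms}\label{sec:algs}
Algorithms \ref{alg:hpc} and \ref{alg:lwe} are the encoding steps for hypergraphs and for equations. Both use the map $\iota$ of Theorem \ref{thm:encoding}, with $d=q^{h+2}$. Algorithm \ref{alg:test} is the testing step.

In Algorithm \ref{alg:lwe}, we identify $[q]$ with $\Z_q$, and pairs of $d\times2$ matrices with points of $\R^{4d}$. For $z\in\Z_q$, we let $\bu(z)$ be a nonzero vector in $\{-1,0,1\}^2$ whose direction is closest to the angle $2\pi z/q$. It is found by rounding $8z/q$ to the nearest integer.

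\begin{algorithm}[!hbt]
\caption{Encoding Step for Hypergraphs}\label{alg:hpc}
\begin{algorithmic}[1]
\Statex \hspace{-4mm}\textbf{Inputs:} a $k$-uniform hypergraph on $n$ vertices, with $k=th$, and $\delta\in(0,1/4)$.
\State $N\gets\lfloor n^{1/2-2\delta}\rfloor$ and $q\gets\lfloor n/(kN)\rfloor$.
\State Choose distinct vertices $v(j,i,s)$, for $(j,i,s)\in[k]\times[N]\times[q]$, uniformly at random.
\For{$x\in[N]^k$}
 \State For $s\in[q]^k$, set $G_x(s)\gets1$ if $\{v(j,x_j,s_j):j\in[k]\}$ is a hyperedge, else $-1$.
 \State Draw $y_x\in\{-1,1\}$ uniformly.
 \State Add the input $\bX(x,y_xG_x)$ of \eqref{eqn:encoding} to the list, with label $y_x$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!hbt]
\caption{Encoding Step for Equations}\label{alg:lwe}
\begin{algorithmic}[1]
\Statex \hspace{-4mm}\textbf{Inputs:} equations $(x,a,b)\in[q]^k\times\Z_q^k\times\Z_q$, with $k=2h$ and $q$ an odd prime.
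\For{each equation $(x,a,b)$}
 \State Draw $y\in\{-1,1\}$ uniformly.
 \State Set $b'\gets b$ if $y=1$, and $b'\gets b+(q-1)/2$ if $y=-1$.
 \State Initialize $\bP,\bQ\in\R^{d\times2}$ to zero.
 \For{$s\in\Z_q^h$}
  \State Set row $\iota(x^1,s)$ of $\bP$ to $\bu(b'-\langle a^1,s\rangle)$.
  \State Set row $\iota(x^2,s)$ of $\bQ$ to $\bu(\langle a^2,s\rangle)$.
 \EndFor
 \State Add the triplet $(\boldsymbol 0,(\bP,\bQ),(\bP,-\bQ))$ to the list, with label $y$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!hbt]
\caption{Testing Step}\label{alg:test}
\begin{algorithmic}[1]
\Statex \hspace{-4mm}\textbf{Inputs:} a list of $M$ labeled examples, a learner, and parameters $m,\gamma,R$.
\For{each of $R$ independent rounds}
 \State Draw $e_0,e_1,\ldots,e_m\in[M]$ independently and uniformly.
 \State Give the learner the labeled examples $e_1,\ldots,e_m$ and the input of example $e_0$.
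 \State Record whether it predicts the label of example $e_0$.
\EndFor
\State Return ``planted'' if at least $(1+\gamma)R/2$ predictions were correct, else ``random.''
\end{algorithmic}
\end{algorithm}

\section{Proofs of Main Theorems}\label{sec:proofs}
Lemma \ref{lem:one} gives Theorem \ref{thm:encoding}, which in turn gives Lemma \ref{lem:readout}. Theorems \ref{thm:tensor} and \ref{thm:metric} combine Lemma \ref{lem:readout} with Theorem \ref{thm:testing}. Theorem \ref{thm:lowdegree} combines it with Lemma \ref{lem:collisions}.

\subsection{Hardness Assumptions}\label{sec:assumptions}
We say that a test \emph{distinguishes} two sequences of distributions if the sum of its two error probabilities tends to zero. The first assumption is the conjecture stated in \citet[Conjecture 1]{lz20}, weakened to exclude only tests with vanishing error.

\begin{assumption}[Hypergraphic planted clique]\label{as:hpc}
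For every fixed $k\ge2$ and $\delta\in(0,1/2)$, no randomized polynomial-time test distinguishes the following two distributions as $n\to\infty$.
\begin{enumerate}
 \item Random: each $k$-subset of $[n]$ is a hyperedge independently with probability $1/2$.
 \item Planted: draw a random hypergraph, choose a uniformly random set of $\kappa=\lceil n^{1/2-\delta}\rceil$ vertices, and add all of its $k$-subsets as hyperedges.
\end{enumerate}
\end{assumption}

\begin{assumption}[Sparse LWE]\label{as:lwe}
For every $\delta\in(0,1)$ there are arbitrarily large even $k$ such that no randomized polynomial-time test distinguishes the following two distributions as $q\to\infty$ through the primes. Both consist of $M=\lfloor q^{(1-\delta)k}\rfloor$ triples $(x,a,b)$, in which all $x\in[q]^k$ and $a\in\Z_q^k$ are independent and uniform.
\begin{enumerate}
 \item Random: each $b$ is uniform on $\Z_q$, independently of everything else.
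 \item Planted: one assignment $\sigma$ of length $k$ is drawn uniformly, and each triple has $b=\langle a,\sigma(x)\rangle+\xi$ modulo $q$. The errors $\xi$ are independent and uniform on the integers in $[-q/16,q/16]$.
\end{enumerate}
\end{assumption}

Assumption \ref{as:lwe} is our own choice of parameters for the problem of \citet{jls}, and it has received less scrutiny than Assumption \ref{as:hpc}. Two facts support it. The polynomial-time spectral algorithm of \citet{km} for $k$-sparse equations in $n$ unknowns uses about $n(nq)^{k/2-1}$ equations, which is of order $q^{k-1}$ here. Also, Lemma \ref{lem:independent} shows that, when $\delta k>2$, with high probability every set of at most $q^{\delta/2}$ planted right-hand sides is exactly uniform given all the left-hand sides.

Our reduction does not use the laws of $x$, $a$, $\sigma$, or $\xi$ beyond the bound $|\xi|\le q/16$. Hardness for any other choice of these laws would serve equally well.

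\subsection{Proof of Theorem \ref{thm:tensor}}\label{pf:tensor}
The upper bound is Lemma \ref{lem:upper}. Since the rank-one classifiers belong to the class of rank $r$, it remains to prove the second sentence of the theorem.

Choose an integer $h>2t/\epsilon$, so that $(h+2)(t-\epsilon)<th$. Then choose $\delta\in(0,1/4)$ so small that
\begin{equation}\label{eqn:exponents}
 (h+2)(t-\epsilon)\left(\tfrac12+2\delta\right)<th\left(\tfrac12-2\delta\right).
\end{equation}
Let $k:=th$, and let $C$ be the constant of Theorem \ref{thm:encoding}. Suppose that an efficient learner with $m=O(d^{t-\epsilon})$ exists. Given a $k$-uniform hypergraph, we run Algorithm \ref{alg:hpc}, which produces $M=N^k$ examples, and then Algorithm \ref{alg:test} with $R=\lceil\log n\rceil$. Both take time polynomial in $n$.

For large $n$ we have $N\le q\le n^{1/2+2\delta}$, so the addresses lie in $[q]^k$. By Theorem \ref{thm:encoding}(a), different terms of \eqref{eqn:encoding} occupy different entries. Hence all inputs have entries in $\{-1,0,1\}$. Since $d=q^{h+2}$, inequality \eqref{eqn:exponents} gives
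\begin{equation}\label{eqn:ratio}
 R^2(m+1)/M\to0.
\end{equation}

\underline{Random case:} Condition on the vertices $v(j,i,s)$. Different pairs $(x,s)$ refer to different $k$-sets, so the values $G_x(s)$ are independent uniform signs. The same is true of the values $y_xG_x(s)$ conditionally on all the labels. The inputs are functions of these values, and are therefore independent of the labels. By Theorem \ref{thm:testing}(b) and \eqref{eqn:ratio}, the output is ``random'' with probability $1-o(1)$.

\underline{Planted case:} Fix any hypergraph with a clique on $\kappa$ vertices. Each block $V_{j,i}:=\{v(j,i,s):s\in[q]\}$ is a uniformly random set of $q$ vertices. For large $n$ we have $q\ge n/(2kN)$, so a given block misses the clique with probability at most
\[(1-\kappa/n)^q\le\exp\left(-\frac{\kappa}{2kN}\right)\le\exp\left(-\frac{n^\delta}{2k}\right).\]
By a union bound, all $kN$ blocks meet the clique with probability $1-o(1)$. On this event, choose $\sigma_j(i)$ so that $v(j,i,\sigma_j(i))$ belongs to the clique, for $j\in[k]$ and $i\in[N]$. Set $\sigma_j(i):=1$ for $i>N$. Then $G_x(\sigma(x))=1$ for every $x\in[N]^k$.

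Let $\bw^l$ be the vector that Theorem \ref{thm:encoding} associates with $\sigma^l$. Its entries lie in $\{1,\ldots,d^C\}$. By \eqref{eqn:encoding},
\[\langle\bX(x,y_xG_x),\bw^1\otimes\cdots\otimes\bw^t\rangle=\sum_{s\in[q]^k}y_xG_x(s)\prod_{l=1}^tw^l_{\iota(x^l,s^l)}.\]
By Lemma \ref{lem:readout}, this has the sign of $y_xG_x(\sigma(x))=y_x$. Thus one admissible target labels the entire list correctly. By Definition \ref{def:learner} and Theorem \ref{thm:testing}(a), the output is ``planted'' with probability $1-o(1)$.

The two cases together contradict Assumption \ref{as:hpc}. \qed

\subsection{Proof of Theorem \ref{thm:metric}}\label{pf:metric}
Again the upper bound is Lemma \ref{lem:upper}. Set $\delta:=\epsilon/4$, and take $k=2h$ from Assumption \ref{as:lwe} with $h>8/\epsilon$. Then
\begin{equation}\label{eqn:exponents2}
 (h+2)(2-\epsilon)<(2-\epsilon)h+4<(2-\epsilon/2)h=(1-\delta)k.
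\end{equation}
Let $C$ be the constant of Theorem \ref{thm:encoding}, and suppose that an efficient learner with $m=O(p^{2-\epsilon})$ exists. We run Algorithm \ref{alg:lwe}, which is well defined by Theorem \ref{thm:encoding}(a), and then Algorithm \ref{alg:test} with $R=\lceil\log q\rceil$. Both take time polynomial in $q$. The points lie in $\{-1,0,1\}^p$ with $p=4q^{h+2}$, so \eqref{eqn:exponents2} gives $R^2(m+1)/M\to0$.

\underline{Random case:} Conditionally on the labels, the triples $(x,a,b')$ are independent and uniform. The triplets are functions of these triples, so they are independent of the labels. By Theorem \ref{thm:testing}(b), the output is ``random'' with probability $1-o(1)$.

\underline{Planted case:} Let $\bw^1,\bw^2$ be the vectors associated with $\sigma^1,\sigma^2$. Define a linear map $\bL:\R^p\to\R^2$ and a metric by
\[\bL(\bP,\bQ):=\bP^\top\bw^1+\bQ^\top\bw^2,\qquad \bK:=\bL^\top\bL.\]
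The two rows of $\bL$ are nonzero and have disjoint supports. Hence $\bK$ has rank two, and its entries are integers bounded by $q^{2C}\le p^C$. For the triplet $Z$ built from $(x,a,b)$,
\begin{align}
 \Delta_{\bK}(Z)&=\|\bP^\top\bw^1+\bQ^\top\bw^2\|^2-\|\bP^\top\bw^1-\bQ^\top\bw^2\|^2\label{eqn:squares}\\
 &=4\langle\bP^\top\bw^1,\bQ^\top\bw^2\rangle
 =4\sum_{s\in\Z_q^k}G(s)\,w^1_{\iota(x^1,s^1)}w^2_{\iota(x^2,s^2)},\nonumber
\end{align}
where
\[G(s):=\big\langle\bu(b'-\langle a^1,s^1\rangle),\,\bu(\langle a^2,s^2\rangle)\big\rangle\in[-2,2].\]
At $s=\sigma(x)$, the two arguments of $\bu$ differ by $b'-\langle a,\sigma(x)\rangle$. This equals $\xi$ if $y=1$, and $\xi+(q-1)/2$ if $y=-1$. Lemma \ref{lem:compass} therefore gives $yG(\sigma(x))\ge1$. By Lemma \ref{lem:readout}, $\Delta_{\bK}(Z)$ is a nonzero integer with sign $y$.

Thus $\bK$ labels the entire list correctly. By Theorem \ref{thm:testing}(a), the output is ``planted'' with probability $1-o(1)$, which contradicts Assumption \ref{as:lwe}. \qed

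\subsection{Proof of Corollary \ref{cor:extensions}}\label{pf:extensions}
For (a), replace each triplet in the preceding proof by the single point $\bz=(\bP,\bQ)$. Expression \eqref{eqn:squares} is a signed sum of four squares of linear functions of $\bz$, so the planted list is realized by one network. The random case is unchanged. The upper bound is Lemma \ref{lem:upper}.

For (b), replace $\bK$ by $p\bK$ and $C$ by $C+1$. Every triplet in the planted list now has $|\Delta_{p\bK}(Z)|\ge p$. A Bradley--Terry response therefore differs from the label in the list with probability at most $e^{-p}$. A learner with advantage $\gamma$ on Bradley--Terry responses has advantage at least $\gamma-me^{-p}\ge\gamma/2$ when trained on the labels in the list, for large $p$. The preceding proof applies with $\gamma/2$ in place of $\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:encoding}}\label{pf:encoding}
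Take $\Omega$, $\omega$, $\pi_s$, $\lambda_s$, and $C_0$ from Lemma \ref{lem:one}. Let $I:=[q]\times\Omega^h$. Since $|I|\le q\cdot q^{h+1}=d$, we may identify $I$ with a subset of $[d]$. With the convention $x_{h+1}:=1$, define
\[\iota(x,s):=\big(x_1,\ \omega(x_2,s_1),\ \omega(x_3,s_2),\ \ldots,\ \omega(x_{h+1},s_h)\big).\]
This map does not depend on any assignment, and is computable in time polynomial in $q$.

Fix an assignment $\sigma$. For $i=(i_0,i_1,\ldots,i_h)\in I$, define recursively, for $j=1,\ldots,h$,
\begin{equation}\label{eqn:decode}
 \hat x_1:=i_0,\qquad \hat s_j:=\sigma_j(\hat x_j),\qquad \hat x_{j+1}:=\pi_{\hat s_j}(i_j).
\end{equation}
Note that $\hat s_j$ depends on $i$ only through $i_0,\ldots,i_{j-1}$. Put $B:=2C_0+1$, and define
\begin{equation}\label{eqn:score}
 S(i):=\sum_{j=1}^hB^{h-j}\lambda_{\hat s_j}(i_j),\qquad w_i:=4^{(h+1)S(i)}.
\end{equation}
Coordinates outside $I$ receive weight $1$. The score $S(i)$ is an integer between $0$ and $hB^{h-1}C_0\log q$. Hence $w_i\in\{1,\ldots,q^C\}$ with $C:=2h(h+1)B^{h-1}C_0$.

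Now fix $x$, and let $s^\star:=\sigma(x)$ and $i^\star:=\iota(x,s^\star)$. We claim that \eqref{eqn:decode}, applied to $i^\star$, gives $\hat x_j=x_j$ and $\hat s_j=s^\star_j$ for all $j\in[h]$. Indeed, $\hat x_1=x_1$. If $\hat x_j=x_j$, then $\hat s_j=s_j^\star$, and Lemma \ref{lem:one}(i) gives
\[\hat x_{j+1}=\pi_{s_j^\star}(\omega(x_{j+1},s_j^\star))=x_{j+1}.\]

Let $s\ne s^\star$, let $j$ be the first position at which they differ, and put $i:=\iota(x,s)$. The tuples $i$ and $i^\star$ agree in positions $0,\ldots,j-1$. Decoding $i$ therefore also gives $\hat s_l=s_l^\star$ for all $l\le j$. We compare $S(i^\star)$ and $S(i)$ term by term.
\begin{itemize}
 \item The terms with index $l<j$ are equal.
 \item By Lemma \ref{lem:one}(ii), the difference in the term with index $j$ is
 \[B^{h-j}\Big(\lambda_{s^\star_j}(\omega(x_{j+1},s^\star_j))-\lambda_{s^\star_j}(\omega(x_{j+1},s_j))\Big)\ge B^{h-j}\log q.\]
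 \item Each term with index $l>j$ lies in $[0,B^{h-l}C_0\log q]$, whatever the decoded symbols are.
\end{itemize}
Since $\sum_{l=j+1}^hB^{h-l}\le B^{h-j}/(B-1)$, we obtain
\[S(i^\star)-S(i)\ge B^{h-j}\left(1-\frac{C_0}{B-1}\right)\log q\ge\frac12\log q.\]
By \eqref{eqn:score}, this means $w_i\le q^{-(h+1)}w_{i^\star}$. Summing over the fewer than $q^h$ choices of $s$ proves (b).

For (a), suppose that $\iota(x,s)=\iota(x,s')$ with $s\ne s'$. Choose an assignment with $\sigma(x)=s'$. Then \eqref{eqn:dominance} gives $w_{\iota(x,s)}\le w_{\iota(x,s)}/q$, which is impossible because the weights are positive. \qed

\subsection{Proof of Theorem \ref{thm:testing}}\label{pf:testing}
For (a), the rounds are independent given the list, and each is correct with probability at least $1/2+\gamma$. By Hoeffding's inequality, the fraction of correct rounds is below $1/2+\gamma/2$ with probability at most $e^{-2R(\gamma/2)^2}=e^{-\gamma^2R/2}$.

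For (b), let $E$ be the event that each of the $R$ test indices differs from every other index drawn in any round. There are $R(m+1)$ indices in total, so $\Pr[E^c]\le R^2(m+1)/M$. Condition on indices for which $E$ holds, on all inputs, on the learner's randomness, and on all labels except the $R$ test labels. The predictions are now fixed, while the test labels remain independent uniform signs. The number of correct rounds is thus binomial with parameters $R$ and $1/2$. Hoeffding's inequality bounds the conditional probability of ``planted'' by $e^{-\gamma^2R/2}$. \qed

\subsection{Proof of Theorem \ref{thm:lowdegree}}\label{pf:lowdegree}
Fix an integer $h>8/\epsilon$, and set
\[k:=2h,\quad\delta:=\frac\epsilon4,\quad c:=\frac{\delta}{4(h+2)},\quad q:=\big\lfloor(p/2)^{1/(h+2)}\big\rfloor,\quad M:=q^{(1-\delta)k}.\]
For large $p$ we have $p^c+1\le q^{\delta/2}$ and, by \eqref{eqn:exponents2}, $M\ge p^{2-\epsilon}\ge\max\{m,p\}$. We work in $\R^{2d}$ with $d=q^{h+2}$, and pad all vectors with zeros to length $p$.

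To draw a triplet, choose independently a uniform address $x\in[q]^k$ and two uniform tables $G^1,G^2:[q]^h\to\{-1,1\}$. Put
\[\bv^l:=\sum_{s\in[q]^h}G^l(s)\,\boldsymbol e_{\iota(x^l,s)}\quad(l=1,2),\qquad Z:=\big(\boldsymbol0,(\bv^1,\bv^2),(\bv^1,-\bv^2)\big).\]
To draw the metric, choose a uniform assignment $\sigma$ of length $k$. Let $\bw$ be the concatenation of the vectors $\bw^1,\bw^2$ associated with $\sigma^1,\sigma^2$, and put $\bK:=\bw\bw^\top$. Then $\Delta_{\bK}(Z)=4\langle\bv^1,\bw^1\rangle\langle\bv^2,\bw^2\rangle$. By Lemma \ref{lem:readout}, the label of $Z$ is
\begin{equation}\label{eqn:label}
 y(\sigma)=G^1(\sigma^1(x^1))\,G^2(\sigma^2(x^2)).
\end{equation}

Let $\theta$ collect the addresses and tables of $Z_0,\ldots,Z_m$. For a nonempty $U\subset\{0,\ldots,m\}$, define $\beta_U(\theta):=\EE_\sigma\prod_{e\in U}y_e(\sigma)$. If $\sigma'$ is an independent copy of $\sigma$, then
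\[\EE[\beta_U^2]=\EE\prod_{e\in U}y_e(\sigma)y_e(\sigma').\]
We first average over the tables. They are independent, and $\EE[G^l(s)G^l(s')]$ equals $1$ if $s=s'$ and $0$ otherwise. By \eqref{eqn:label}, the result is the indicator that $\sigma_j(x_{e,j})=\sigma'_j(x_{e,j})$ for all $e\in U$ and $j\in[k]$. Given the addresses, this event has probability $q^{-V}$, where $V$ is the number of distinct pairs $(j,x_{e,j})$ with $e\in U$. If $|U|=\ell\le q^{\delta/2}$, Lemma \ref{lem:collisions} gives
\begin{equation}\label{eqn:beta}
 \EE[\beta_U^2]\le2^kq^{-(1-\delta/2)k\ell}.
\end{equation}

On $\{-1,1\}^m$, write $F=\sum_TF_T(\theta)\prod_{e\in T}y_e$, where $T$ ranges over the subsets of $[m]$ of size at most $p^c$. By orthogonality, $\EE[F(y')^2]=\sum_T\EE[F_T^2]$. By the Cauchy--Schwarz inequality,
\[\big|\EE[y_0F(y)]\big|=\Big|\sum_T\EE[F_T\beta_{T\cup\{0\}}]\Big|\le\EE[F(y')^2]^{1/2}\Big(\sum_T\EE[\beta^2_{T\cup\{0\}}]\Big)^{1/2}.\]
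There are at most $M^{\ell-1}$ sets $T$ of size $\ell-1$. By \eqref{eqn:beta}, for large $p$,
\[\sum_T\EE[\beta^2_{T\cup\{0\}}]\le\frac{2^k}{M}\sum_{\ell\ge1}\big(Mq^{-(1-\delta/2)k}\big)^\ell=\frac{2^k}{M}\sum_{\ell\ge1}q^{-\delta k\ell/2}\le\frac1M\le\frac1p.\]
This proves the theorem. \qed

\section{Key Lemmas}\label{sec:key}
The first lemma stores an address $x$ and a symbol $s$ in a set that is only slightly larger than $[q]$. Given the correct symbol, one can recover the address, and one can score the correct symbol above every other.

\begin{lem}\label{lem:one}
For every $h\ge1$ there is a positive integer $C_0$ such that the following holds for all sufficiently large $q$. There are a set $\Omega$ with $|\Omega|\le q^{1+1/h}$, a map $\omega:[q]\times[q]\to\Omega$, and, for each $s\in[q]$, maps $\pi_s:\Omega\to[q]$ and $\lambda_s:\Omega\to\Z\cap[0,C_0\log q]$, such that for all $x,s,s'\in[q]$ with $s'\ne s$:
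\begin{enumerate}[(i)]
 \item $\pi_s(\omega(x,s))=x$;
 \item $\lambda_s(\omega(x,s))-\lambda_s(\omega(x,s'))\ge\log q$.
\end{enumerate}
The set $\Omega$ and the map $\omega$ can be computed in time polynomial in $q$.
\end{lem}
\begin{proof}
Let $\nu:=4h+2$, $L:=2^\nu$, and $g:=\lceil(\log q)/(4h)\rceil$. We first build a code by the greedy argument of \citet{gilbert}. In $\{0,\ldots,L-1\}^g$, a Hamming ball of radius $g/\nu$ contains at most $2^gL^{g/\nu}=4^g$ words. Repeatedly select a remaining word and delete the ball around it. This selects at least $(L/4)^g=2^{4hg}\ge q$ words. Call the first $q$ of them $\bv_1,\ldots,\bv_q$. They have integer entries and any two differ in more than $g/\nu$ positions, so
\begin{equation}\label{eqn:distance}
 \|\bv_s-\bv_{s'}\|^2\ge g/\nu\qquad\text{for }s\ne s'.
\end{equation}

Define
\[\Omega:=\{0,\ldots,2L-1\}^g\times\{0,\ldots,gL^2-1\},\qquad\omega(x,s):=(\bv_x+\bv_s,\ \|\bv_s\|^2).\]
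Since $2L=2^{4h+3}$ and $g\le(\log q)/(4h)+1$, we have
\[|\Omega|=gL^2(2L)^g\le2gL^3q^{1+3/(4h)}\le q^{1+1/h}\]
for large $q$. In particular, $L^g$ is polynomial in $q$, so the greedy construction takes polynomial time.

For $(\bz,n)\in\Omega$, let $\pi_s(\bz,n)$ be the unique $x$ with $\bv_x=\bz-\bv_s$ if there is one, and $1$ otherwise. This gives (i). Next, define
\[\lambda_s(\bz,n):=4h\nu\big(2\langle\bv_s,\bz\rangle-n+gL^2\big).\]
The expression in parentheses is an integer in $[0,5gL^2]$. Since $g\le2\log q$, the range of $\lambda_s$ is as claimed with $C_0:=40h\nu L^2$. In the difference in (ii), the terms involving $\bv_x$ cancel, leaving
\[4h\nu\big(2\langle\bv_s,\bv_s-\bv_{s'}\rangle-\|\bv_s\|^2+\|\bv_{s'}\|^2\big)=4h\nu\|\bv_s-\bv_{s'}\|^2.\]
By \eqref{eqn:distance}, this is at least $4hg\ge\log q$.
\end{proof}

\begin{lem}\label{lem:readout}
Let $k=th$ and let $q$ be sufficiently large. Let $\sigma$ be an assignment of length $k$, and let $\bw^l$ be the vector that Theorem \ref{thm:encoding} associates with $\sigma^l$. For every $x\in[q]^k$ and every $G:[q]^k\to[-2,2]$ with $|G(\sigma(x))|\ge1$, the sum
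\[\sum_{s\in[q]^k}G(s)\prod_{l=1}^tw^l_{\iota(x^l,s^l)}\]
is nonzero and has the sign of $G(\sigma(x))$.
\end{lem}
\begin{proof}
Write $W(s):=\prod_lw^l_{\iota(x^l,s^l)}>0$ and $W_\star:=W(\sigma(x))$. By \eqref{eqn:dominance},
\[\sum_{s\in[q]^k}W(s)=\prod_{l=1}^t\sum_{s^l\in[q]^h}w^l_{\iota(x^l,s^l)}\le(1+1/q)^tW_\star.\]
The terms with $s\ne\sigma(x)$ therefore contribute at most $2((1+1/q)^t-1)W_\star$ in absolute value, which is less than $W_\star$ for large $q$. The term with $s=\sigma(x)$ has absolute value at least $W_\star$.
\end{proof}

\section{Technical Lemmas}\label{sec:technical}
\begin{lem}\label{lem:compass}
Let $q>8$ be odd, let $z,z'\in\Z_q$, and let $\xi$ be an integer with $|\xi|\le q/16$. If $z-z'=\xi$ in $\Z_q$, then $\langle\bu(z),\bu(z')\rangle\ge1$. If $z-z'=\xi+(q-1)/2$ in $\Z_q$, then $\langle\bu(z),\bu(z')\rangle\le-1$.
\end{lem}
\begin{proof}
The eight nonzero vectors in $\{-1,0,1\}^2$ have directions spaced by $\pi/4$, so rounding changes each angle by at most $\pi/8$. Also, $2\pi|\xi|/q\le\pi/8$. In the first case, the angle between $\bu(z)$ and $\bu(z')$ is at most $3\pi/8$, so their inner product is positive. In the second, it is at least $\pi-\pi/q-3\pi/8>\pi/2$, so their inner product is negative. The inner product is an integer, which gives both claims.
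\end{proof}

\begin{lem}\label{lem:collisions}
Let $x_1,\ldots,x_\ell\in[q]^k$ be independent and uniform, with $\ell\ge1$. Let $V$ be the number of distinct pairs $(j,x_{e,j})$ with $j\in[k]$ and $e\in[\ell]$. Then $\EE[q^{-V}]\le2^k(\ell/q)^{k\ell}$.
\end{lem}
\begin{proof}
Write $V=\sum_jV_j$, where $V_j$ counts the distinct values among $x_{1,j},\ldots,x_{\ell,j}$. The $V_j$ are independent. For $1\le i\le\ell$, a union bound over the set of values gives
\[\Pr[V_j=i]\le\binom qi\left(\frac iq\right)^\ell\le\frac{q^i}{i!}\left(\frac\ell q\right)^\ell.\]
Hence $\EE[q^{-V_j}]\le(\ell/q)^\ell\sum_{i\ge1}1/i!\le2(\ell/q)^\ell$. Multiplying over $j$ completes the proof.
\end{proof}

\begin{lem}\label{lem:independent}
Consider the planted distribution of Assumption \ref{as:lwe} with $\delta k>2$. With probability $1-o(1)$ over the pairs $(x,a)$, every set of at most $q^{\delta/2}$ right-hand sides is jointly uniform, conditionally on all of these pairs.
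\end{lem}
\begin{proof}
View each left-hand side as a row vector in $\Z_q^{kq}$. Fix $\ell$ rows and $\ell$ nonzero multipliers in $\Z_q$. Given the addresses, the corresponding linear combination has independent uniform entries in the $V$ coordinates that these rows involve. It therefore vanishes with probability $q^{-V}$. By Lemma \ref{lem:collisions} and a union bound, the probability that some set of at most $q^{\delta/2}$ rows is linearly dependent is at most
\[\sum_{1\le\ell\le q^{\delta/2}}M^\ell q^\ell\,2^k(\ell/q)^{k\ell}\le2^k\sum_{\ell\ge1}q^{(1-\delta k/2)\ell}=o(1).\]
Linearly independent rows map the uniform vector $\sigma$ to a uniform vector. Adding independent errors preserves uniformity.
\end{proof}

\begin{lem}\label{lem:upper}
Fix $t\ge2$. Tensor classifiers of order $t$ have an efficient learner with $O(d^t)$ examples. Metric classifiers and the networks of Corollary \ref{cor:extensions}(a) have efficient learners with $O(p^2)$ examples. With unlimited time, $O(rd)$ examples suffice for tensor classifiers of rank $r$, and $O(rp)$ for metric classifiers of rank $r$.
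\end{lem}
\begin{proof}
We use the following result of \citet{behw}. For a target in a class of VC dimension $V$, with probability at least $0.9$, every hypothesis in the class that is consistent with $O(V)$ independent examples has error at most $0.1$.

A tensor classifier is a homogeneous halfspace in dimension $d^t$. By \eqref{eqn:gap}, a metric classifier is a homogeneous halfspace applied to the matrix
\[(\bz_0-\bz_1)(\bz_0-\bz_1)^\top-(\bz_0-\bz_2)(\bz_0-\bz_2)^\top,\]
and a quadratic network is one applied to $\bz\bz^\top$. Homogeneous halfspaces in dimension $D$ have VC dimension $D$. A consistent one is found in polynomial time by the linear program that requires a score of at least $0$ on positive examples and at most $-1$ on negative examples. A positive multiple of the target is feasible. This proves the claims about efficient learners.

For the last claim, we use Warren's bound in the form given by \citet{gj}: $m$ real polynomials of degree at most $t$ in $n\le m$ variables realize at most $(8etm/n)^n$ sign vectors in $\{-,0,+\}^m$. A shattered set of size $m\ge n$ therefore satisfies $2^m\le(8etm/n)^n$, so $m=O(n)$ for fixed $t$. The score of a tensor classifier has degree $t$ in $trd$ parameters. Writing $\bK=\bL^\top\bL$ with $\bL\in\R^{r\times p}$, the score of a metric classifier has degree two in $rp$ parameters.
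\end{proof}

\end{document}
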